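\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}

\begin{document}
\title{Chebyshev Steps Without the Hermitian Assumption:\\
Optimal Real Step Sizes for Every Convex Spectral Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chebyshev steps accelerate the iteration $\bm x\mapsto(\bm I-\gamma_t\bm A)\bm x$
to the optimal rate, without momentum, when $\bm A$ is Hermitian positive definite.
Jacobian matrices of fixed-point iterations often have complex eigenvalues, and
Chebyshev steps can then diverge. The optimal methods known for general complex
spectra need complex parameters or additional stored vectors.
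We determine what real step sizes alone can achieve. For every compact convex set
$K$ in the open right half-plane that is symmetric about the real axis, apart from
a trivial well-conditioned case, $\Theta(N(K)\log(1/\epsilon))$ steps are necessary
and sufficient for matrices with numerical range in $K$. Here $N(K)$ is given by an
explicit integral, and the constants are absolute. Positive periodic steps attain
the bound, and steps learned on the instance cannot beat it.
If $K$ lies in a sector of half-angle $\theta$, arbitrary polynomial methods are
faster by at most a factor $O(1/\cos\theta)$, which is sharp.
For a lens with vertices $\mu$ and $\kappa\mu$ and half-angle $\theta$, we give real
steps in closed form with the exactly optimal rate
$(\kappa^\alpha-1)/(\kappa^\alpha+1)$, where $\alpha=\pi/(2\pi-2\theta)$.
They reduce to Chebyshev steps at $\theta=0$.
The results carry over to periodical successive over-relaxation of nonlinear
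fixed-point iterations.
\end{abstract}

\section{Introduction}

Varying the step size is the least intrusive way to accelerate an iterative
algorithm, because neither the update rule nor the storage changes. The basic
model is
\begin{equation}\label{eq_it}
\bm x^{(t+1)}=(\bm I_n-\gamma_t\bm A)\bm x^{(t)},\qquad \gamma_t\in\R .
\end{equation}
It describes the error of gradient descent (GD) on a quadratic function, of
Richardson and relaxed Jacobi iterations, and, to first order, of any relaxed
fixed-point iteration. In deep-unfolded GD the $\gamma_t$ are the trained parameters.

Takabe and Wadayama~\cite{TW} explained the trained values through
\emph{Chebyshev steps}, a sequence that goes back to Young~\cite{Young}. For
Hermitian positive definite $\bm A$, they proved that these steps minimize the
worst-case spectral radius over one period, beat the best constant step, and
approach the optimal first-order rate. They also applied them to periodical
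successive over-relaxation (PSOR) of nonlinear maps, and they pointed out that
their convergence theorem does not cover non-symmetric Jacobian matrices.

For Hermitian matrices with spectrum in a given interval, the minimax value cannot
be improved. Later work has studied the ordering of the steps~\cite{AGZ} and
non-quadratic objectives, for which silver steps~\cite{AP} are now known to be
optimal among predetermined schedules~\cite{LY,JH}. These works keep the symmetry of
the Hessian. Without symmetry, optimal polynomial methods are
classical~\cite{ENV,Beck}, but their polynomials generally have non-real zeros and
cannot be run in the form~\eqref{eq_it}. To our knowledge, the best rate
of~\eqref{eq_it} has been published only for special sets, such as discs and
ellipses with real foci (see Sec.~\ref{sec_rev}).

This paper removes the Hermitian assumption. Its contributions are as follows.
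1) We determine the complexity of~\eqref{eq_it}, up to absolute constants, for all
convex spectral sets (Thm.~\ref{thm_main}). This is the main result.
2) We find the largest factor that can be lost by restricting a polynomial method
to real step sizes (Thm.~\ref{thm_price}).
3) For lenses, which interpolate between an interval and a disc, we give closed-form
steps whose error bound is within a factor $2$ of the best polynomial of the same
degree (Thm.~\ref{thm_lens}). For every fixed positive angle they are faster than the
optimally tuned momentum method by a power of the condition number.
4) We transfer the upper bounds to nonlinear PSOR (Thm.~\ref{thm_psor}).

Section~\ref{sec_pre} fixes notation and reviews earlier methods.
Section~\ref{sec_main} states the results for linear iterations,
Section~\ref{sec_fp} treats fixed-point iterations, and Section~\ref{sec_con}
concludes. The longer proofs are in the appendices.

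\section{Preliminaries}\label{sec_pre}

\subsection{Notation}
The spectral radius of $\bm A\in\CC^{n\times n}$ is $\rho(\bm A)$, and its numerical
range is $W(\bm A):=\{\bm v^{\rm H}\bm A\bm v:\|\bm v\|_2=1\}$.
We call a nonempty set $K\subset\{\re z>0\}$ \emph{admissible} if it is compact,
convex and symmetric about $\R$. The numerical range of any real matrix with
positive definite symmetric part is admissible.
We write $\|p\|_K:=\max_K|p|$. The Crouzeix--Palencia theorem~\cite{CP} states that,
for every polynomial $p$,
\begin{equation}\label{eq_cp}
\|p(\bm A)\|\le(1+\sqrt2)\,\|p\|_{W(\bm A)} .
\end{equation}
The letters $c$ and $C$ denote positive absolute constants that may change between
occurrences, and $X\asymp Y$ means $cY\le X\le CY$. For $0\le\theta\le\pi/2$, put
\begin{equation}\label{eq_alpha}
\alpha(\theta):=\frac{\pi}{2(\pi-\theta)}\in\Big[\frac12,1\Big],
\qquad\text{so that}\qquad 0<\alpha'\le\frac2\pi,\quad
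\frac{\cos\theta}{\pi}\le1-\alpha(\theta)\le\cos\theta .
\end{equation}

\subsection{Brief review of Chebyshev steps}
After $T$ steps we have $\bm x^{(T)}=\bm Q^{(T)}\bm x^{(0)}$, where
\[
\bm Q^{(T)}=\beta_T(\bm A),\qquad \beta_T(\lambda):=\prod_{t=0}^{T-1}(1-\gamma_t\lambda).
\]
If $K$ contains the spectrum, then $\rho(\bm Q^{(T)})\le\|\beta_T\|_K$.
Let $K=[\mu,L]$, $\kappa:=L/\mu>1$ and $\lambda_\pm:=(L\pm\mu)/2$.
By~\cite[Thm.~1 and Lem.~2]{TW}, this bound is minimized by
\begin{equation}\label{eq_ch}
\gamma_t^{ch}=[\lambda_++\lambda_-\cos\varphi_t]^{-1},\qquad
\varphi_t:=\frac{2t+1}{2T}\pi ,
\end{equation}
and the minimum is $2R_0^T/(1+R_0^{2T})$ with $R_0=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

\subsection{Brief review of methods for non-Hermitian matrices}\label{sec_rev}

\subsubsection{Polynomial methods}
A polynomial method produces $p(\bm A)\bm x^{(0)}$, where $p$ is any complex
polynomial with $\deg p\le T$ and $p(0)=1$. Its best rate on $K$ is given by the
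Green function of the complement of $K$~\cite{ENV}. This rate is attained by Faber
polynomials~\cite{Beck} and by Richardson iteration with complex steps~\cite{OS,FR}.
The same theory has been used for games and variational inequalities~\cite{Az,SA}.
Two conjugate steps can be merged in real arithmetic, but the merged update is no
longer of the form~\eqref{eq_it}.

\subsubsection{Momentum method}
The update
$\bm x^{(t+1)}=(\bm I_n-\gamma\bm A)\bm x^{(t)}+\beta(\bm x^{(t)}-\bm x^{(t-1)})$
and the Chebyshev semi-iterative method are tuned to an ellipse that encloses the
spectrum~\cite{Man}.

\subsubsection{Real step sizes}
If that ellipse has real foci, its Chebyshev polynomials have real zeros and yield
real steps. Islam and Wang~\cite{IW} designed real relaxation schedules for complex
spectra numerically. The zeros of the Faber and Bergman polynomials of a lens were
studied in~\cite{He,LSS}. We regard the representation of the Green function of a
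lens by a measure on its axis as known from that line of work. What
Thm.~\ref{thm_lens} adds is an explicit set of nodes with a sharp uniform bound for
every $T$.

\section{Real step sizes for non-Hermitian matrices}\label{sec_main}

\subsection{Effective condition number}
Let $K$ be admissible and let $\mu:=\min_K\re z$. By symmetry and convexity,
$\mu\in K$. Define
\[
\Lambda(s):=\max\Big\{\frac{|z|^2}{\re z}:z\in K,\ |z|\le s\Big\}\quad(s\ge\mu),
\qquad \Lambda:=\max_{z\in K}\frac{|z|^2}{\re z},
\qquad \theta_*:=\max_{z\in K}\arg z .
\]
For $\mu\le s\le\Lambda$ we have $\Lambda(s)\ge s$, because either $K$ has a point of
modulus $s$ or $\Lambda(s)=\Lambda$. We may therefore set
\begin{equation}\label{eq_N}
\theta(s):=\arccos\frac{s}{\Lambda(s)},\qquad
N(K):=\exp\int_\mu^\Lambda\alpha(\theta(s))\,\frac{ds}{s}.
\end{equation}
We always have $\theta(s)\le\theta_*$ (Lem.~\ref{lem_geo} in App.~\ref{app_geo}), and hence
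\begin{equation}\label{eq_Nb}
(\Lambda/\mu)^{1/2}\le N(K)\le(\Lambda/\mu)^{\alpha(\theta_*)} .
\end{equation}
The points $se^{\pm i\theta(s)}$ can lie far outside $K$. They matter because real
steps that contract on $K$ must contract at these points too.

\begin{lemma}\label{lem_sh}
If all $\gamma_t$ are real and $\|\beta_T\|_K\le1$, then
$|\beta_T(se^{\pm i\theta(s)})|\le\|\beta_T\|_K$ for $\mu\le s\le\Lambda$.
\end{lemma}
\begin{IEEEproof}
Let $z_s\in K$ attain $\Lambda(s)$, let $z=se^{\pm i\theta(s)}$, and put
$k=s^2/|z_s|^2\ge1$. Then $\re(1/z)=1/\Lambda(s)=\re(1/z_s)$. For real $\gamma$,
Bernoulli's inequality gives
\[
|1-\gamma z|^2=1+|z|^2\big(\gamma^2-2\gamma\re(1/z)\big)
=1+k\big(|1-\gamma z_s|^2-1\big)\le|1-\gamma z_s|^{2k}.
\]
Multiplying over the steps, we obtain $|\beta_T(z)|\le|\beta_T(z_s)|^k\le\|\beta_T\|_K$.
\end{IEEEproof}

\subsection{Convergence analysis}
Our main theorem shows that, up to absolute constants, Lem.~\ref{lem_sh} accounts
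for the whole cost of using real steps.

\begin{theorem}\label{thm_main}
There is an absolute constant $C$ such that every admissible $K$ has the following
properties.

(a) There are $T\le CN(K)$ and positive steps $\{\gamma_t\}_{t=0}^{T-1}$ with
$\|\beta_T\|_K\le1/2$. Hence $\rho(\bm Q^{(T)})\le1/2$ whenever the spectrum of
$\bm A$ lies in $K$. If $W(\bm A)\subset K$, periodic repetition gives
\[
\|\bm x^{(kT)}\|_2\le(1+\sqrt2)\,2^{-k}\|\bm x^{(0)}\|_2\qquad(k\ge0).
\]

(b) Suppose that $\Lambda\ge2\mu$. For every $T$ there are a real normal matrix $\bm A$
with $W(\bm A)\subset K$ and a real unit vector $\bm x^{(0)}$ such that
\emph{every} sequence of real steps satisfies
\[
\|\beta_t\|_K\ge\|\bm x^{(t)}\|_2\ge\exp(-Ct/N(K))\qquad(0\le t\le T).
\]
\end{theorem}

The proofs are in Apps.~\ref{app_up} and~\ref{app_low}. Thus
$\Theta(N(K)\log(1/\epsilon))$ steps are necessary and sufficient for any relative
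error $\epsilon\le1/2$. In (b) the instance is fixed before the steps are chosen, so
the bound covers negative steps, line searches, and steps trained on
$(\bm A,\bm x^{(0)})$. The excluded case $\Lambda<2\mu$ needs no acceleration, since
then $|1-z/\Lambda|^2\le1-\mu/\Lambda<1/2$ on $K$.

The following examples show how $N(K)$ is evaluated. We write $\kappa=L/\mu\ge2$.
\begin{enumerate}
\item For $K=[\mu,L]$ we have $\theta(s)=0$ and $N(K)=\sqrt\kappa$. This is the
Hermitian case of~\cite{TW}.
\item For the sector $K=\{\re z\ge\mu,\ |z|\le L,\ |\arg z|\le\theta\}$ with
$\theta<\pi/2$, we have $\theta(s)=\theta$ on $[\mu/\cos\theta,L]$ and
$\Lambda\le L/\cos\theta$. So $N(K)$ is within a factor $1/\cos\theta$ of
$\kappa^{\alpha(\theta)}$. Step sizes alone therefore give a power saving on every
sector of half-angle less than $\pi/2$.
\item For $K=\{\re z\ge\mu,\ |z|\le L\}$ we have $\Lambda=\kappa^2\mu$ and
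$\cos\theta(s)=\max\{\mu/s,s/\Lambda\}$. By~\eqref{eq_alpha}, $N(K)\asymp\kappa^2$.
\item For $K=\{x+iy:\mu+|y|^q\le x\le1\}$ with $q\ge2$ and $\mu\le1/2$, we have
$\Lambda\asymp\mu^{2/q-1}$. The segment from $\mu$ to $2\mu+i\mu^{1/q}$ shows that
$\cos\theta(s)\le C\max\{\mu/s,s/\Lambda\}$. So $N(K)\asymp\mu^{-(2-2/q)}$.
\end{enumerate}
Every exponent between $1/2$ and $2$ thus occurs.

\subsection{Comparison with polynomial methods}
In the Hermitian case nothing is lost by giving up momentum. In general, the loss is
controlled by the angle of $K$ alone.

\begin{theorem}\label{thm_price}
Let $K$ be admissible with $\Lambda\ge2\mu$. Every complex polynomial $p$ with
$\deg p\le T$ and $p(0)=1$ satisfies
\[
\|p\|_K\ge\exp\Big(-\frac{CT}{N(K)\cos\theta_*}\Big).
\]
\end{theorem}

The proof is in App.~\ref{app_low}. So the steps of Thm.~\ref{thm_main}(a) need at
most $C/\cos\theta_*$ times as many iterations as the best polynomial method for $K$.
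This order is attained in Example~3. There $\cos\theta_*=1/\kappa$, real steps need
order $\kappa^2$ iterations to halve the error, and polynomial methods need order
$\kappa$~\cite{Az,SA}.

\subsection{Lens steps}
For one family of sets we obtain the exact rate, with steps in closed form. For
$0<\mu<L$ and $0\le\theta<\pi/2$, let
\[
D_\theta:=\Big\{\lambda:\Big|\arg\frac{\lambda-\mu}{L-\lambda}\Big|\le\theta\Big\}\cup\{\mu,L\}.
\]
This lens is bounded by two circular arcs that meet the real axis at the angle
$\theta$. It equals $[\mu,L]$ at $\theta=0$ and tends to a disc as $\theta\to\pi/2$.

\begin{theorem}\label{thm_lens}
Let $\alpha=\alpha(\theta)$ and $R_\theta:=(\kappa^\alpha-1)/(\kappa^\alpha+1)$. For
$T\ge1$ and $\varphi_t$ as in~\eqref{eq_ch}, define the \emph{lens steps} by
\begin{equation}\label{eq_lens}
\gamma_t:=[\lambda_++\lambda_-\tau(\varphi_t)]^{-1},\qquad
\tau(\varphi):=\tanh\frac{\arsinh(\sin(\pi\alpha)\cot\varphi)}{2\alpha}.
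\end{equation}
Then $\|\beta_T\|_{D_\theta}\le2R_\theta^T$. Conversely, every complex polynomial $p$
with $\deg p\le T$ and $p(0)=1$ satisfies $\|p\|_{D_\theta}\ge R_\theta^T$.
\end{theorem}

The proof is in App.~\ref{app_lens}. At $\theta=0$ we have $\tau(\varphi)=\cos\varphi$,
so we recover~\eqref{eq_ch}. This case also shows that the constant $2$ cannot be
lowered. As $\theta\to\pi/2$ we obtain the constant step $1/\lambda_+$ with rate
$(\kappa-1)/(\kappa+1)$. The two methods compared in~\cite[Thm.~2]{TW} are therefore
the two ends of one optimal family.

The steps have to depend on $\theta$. For even $T$, evaluating the Chebyshev
polynomial at $\lambda_++i\lambda_-\tan(\theta/2)\in D_\theta$ shows that the
steps~\eqref{eq_ch} diverge once $\cos(\theta/2)<(\kappa-1)/(\kappa+1)$. This happens
at an angle of about $4/\sqrt\kappa$. Constant momentum does not reach the rate
$R_\theta$ either, as the following form of the classical ellipse bound~\cite{Man} shows.

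\begin{lemma}\label{lem_mom}
Let $K$ be admissible with $b:=\max_K\im z>0$, and let $\gamma,\beta\in\R$. Let $R$ be
the rate of the momentum method on $K$, that is, the largest modulus of a root of
$\zeta^2-(1+\beta-\gamma\lambda)\zeta+\beta$ over $\lambda\in K$. Then $R\ge1-\mu/b$.
\end{lemma}
\begin{IEEEproof}
Assume $R<1$. We have $R>0$ and $|\beta|\le R^2$. For $\lambda=\mu$ the quadratic is
nonnegative at $\zeta=R$, which gives $\gamma\mu\ge(1-R)(1-\beta/R)>0$. For
$\im\lambda=b$, let $\zeta$ be a root of largest modulus $r$, so that
$\sqrt{|\beta|}\le r\le R$. Then
$\gamma b=|\im(\zeta+\beta/\zeta)|\le r-\beta/r\le R-\beta/R\le1-\beta/R$.
The two inequalities give $1-R\le\mu/b$.
\end{IEEEproof}

On $D_\theta$ with fixed $\theta>0$, the momentum method thus needs order $\kappa$
iterations per digit of accuracy, whereas lens steps need order
$\kappa^{\alpha(\theta)}$. For $\theta=\pi/4$ the latter is $\kappa^{2/3}$.

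\section{Extension to fixed-point iterations}\label{sec_fp}

\subsection{Periodical SOR}
Let $f:\R^n\to\R^n$ be differentiable at a fixed point $\bm x^*$, with Jacobian
matrix $\bm J^*$, and put $\bm B:=\bm I_n-\bm J^*$. PSOR~\cite{TW} is the iteration
\[
\bm x^{(k+1)}=\bm x^{(k)}+\omega_k\big(f(\bm x^{(k)})-\bm x^{(k)}\big),\qquad
\omega_k:=\gamma_{k\bmod T}.
\]
Theorem~3 of~\cite{TW} assumes that $\bm B$ is Hermitian. We need only the location
of its eigenvalues.

\begin{theorem}\label{thm_psor}
Let the eigenvalues of $\bm B$ lie in an admissible set $K$, and use the steps of
Thm.~\ref{thm_main}(a). Then PSOR converges to $\bm x^*$ from every sufficiently
close initial point, and
\[
\limsup_{k\to\infty}\|\bm x^{(k)}-\bm x^*\|_2^{1/k}\le e^{-c/N(K)} .
\]
If $K=D_\theta$ and $2R_\theta^T<1$, lens steps give the same conclusion with the
bound $2^{1/T}R_\theta$.
\end{theorem}
\begin{IEEEproof}
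We use Ostrowski's argument. The map formed by one period fixes $\bm x^*$ and has
derivative $\beta_T(\bm B)$ there. Its spectral radius is at most
$r:=\|\beta_T\|_K<1$. For each $r'\in(r,1)$ there is a norm in which
$\beta_T(\bm B)$ has operator norm less than $r'$. Near $\bm x^*$, one period
therefore multiplies the error in this norm by at most $r'$. The errors within a
period are at most a fixed multiple of the error at its start. This proves
convergence, and letting $r'\downarrow r$ gives the rate $r^{1/T}$. Now apply
Thm.~\ref{thm_main}(a) or Thm.~\ref{thm_lens}.
\end{IEEEproof}

\subsection{Composite update functions}
Suppose that $f$ is a composition of $m$ maps, each a proximal operator of a convex
function or a short gradient step on a smooth convex function. Where these maps are
differentiable, their Jacobian matrices are symmetric with eigenvalues in $[0,1]$.
For $m=2$ the product has real eigenvalues, as in~\cite[Thm.~4]{TW}. For $m\ge3$ it
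need not, but acceleration persists.

\begin{corollary}
Let $\bm J^*=\bm P_m\cdots\bm P_1$, where $m\ge2$ and each $\bm P_j$ is symmetric with
eigenvalues in $[0,1]$. Suppose that $\rho(\bm J^*)\le1-\delta$ with $0<\delta<1$.
Then there are positive PSOR factors, depending only on $m$ and $\delta$, with local
rate at most $\exp(-c\,\delta^{m/(m+2)})$.
\end{corollary}
\begin{IEEEproof}
We first locate the eigenvalues. Sector bounds of this kind are known for products
of projections~\cite{BS,Sw}. The matrix $\bm J^*$ has the same eigenvalues as
$\bm P_m^{1/2}\bm P_{m-1}\cdots\bm P_1\bm P_m^{1/2}$. Let $\bm v$ be a unit
eigenvector of the latter with eigenvalue $1-\lambda$. Put
$\bm y_0=\bm P_m^{1/2}\bm v$, $\bm y_j=\bm P_j\bm y_{j-1}$ and
$\bm e_j=\bm y_0-\bm y_j$. Then
\[
\lambda=\bm v^{\rm H}(\bm I_n-\bm P_m)\bm v
+\sum_{j=1}^{m-1}\bm y_{j-1}^{\rm H}\bm P_j(\bm I_n-\bm P_j)\bm y_{j-1}
+\sum_{j=1}^{m-1}\|\bm e_j\|_2^2-\sum_{j=2}^{m-1}\bm e_j^{\rm H}\bm e_{j-1}.
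\]
The first two terms are nonnegative. The last sum has modulus at most
$\cos(\pi/m)\sum_j\|\bm e_j\|_2^2$, because the path on $m-1$ vertices has largest
adjacency eigenvalue $2\cos(\pi/m)$. Hence $\lambda$ lies in
$K=\{|z-1|\le1-\delta,\ |\arg z|\le\pi/2-\pi/m\}$. This set has $\mu=\delta$ and
$\Lambda\le2$, so $N(K)\le(2/\delta)^{m/(m+2)}$ by~\eqref{eq_Nb}. Apply
Thm.~\ref{thm_psor}.
\end{IEEEproof}

\section{Conclusion}\label{sec_con}
Acceleration by step sizes does not depend on the symmetry of the matrix. For a
convex spectral set, $N(K)$ takes the place of $\sqrt\kappa$ in both the upper and
the lower bound, and on lenses real steps reach the exact rate of the best
polynomial method.

Some limitations remain. The constant produced by our proof of
Thm.~\ref{thm_main}(a) is large, so the lens steps are the ones suited to
computation. The upper bounds concern the ends of periods in exact arithmetic, and
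we have not studied numerically stable orderings. The nonlinear results are local,
as they are in~\cite{TW}.

\appendices

\section{Geometry of admissible sets}\label{app_geo}
Fix $z_*\in K$ with $\arg z_*=\theta_*$, and put $s_*:=|z_*|$ and $L:=\max_K|z|$. Then
\[
\mu/\cos\theta_*\le s_*\le s_*/\cos\theta_*\le\Lambda,\qquad L\le\Lambda\le L^2/\mu .
\]
For $\mu\le s\le L$, let $\vartheta(s):=\max\{\arg z:z\in K,\ |z|=s\}$. This function
is upper semicontinuous, and hence measurable.

\begin{lemma}\label{lem_geo}
(i) $\vartheta\le\theta$ on $[\mu,L]$ and $\theta\le\theta_*$ on $[\mu,\Lambda]$.

(ii) $\int_\mu^{s_*}[\alpha(\theta_*)-\alpha(\vartheta(s))]\,ds/s\le1$.

(iii) $\theta$ is nonincreasing on $[s_*,\Lambda]$, with $\theta(s_*)=\theta_*$ and
$\theta(\Lambda)=0$.

(iv) If $s_*/\cos\theta_*\le s\le\Lambda$, then $s\cos\theta_*\le L$ and
$\theta(s)\le\vartheta(s\cos\theta_*)$.
\end{lemma}
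\begin{IEEEproof}
Let $z_s\in K$ attain $\Lambda(s)$, with $\im z_s\ge0$. Since
$\cos\theta(s)=(s/|z_s|)\cos\arg z_s$ and $|z_s|\le s$, we have
\[
\theta(s)\le\arg z_s\le\theta_*,\qquad |z_s|\ge s\cos\theta_* .
\]
Together with $\Lambda(s)\ge s/\cos\vartheta(s)$, this proves (i).

For $\mu\le s\le s_*$, the segment $[\mu,z_*]\subset K$ contains a point of modulus
$s$. This point is within distance $\mu$ of the ray through $z_*$. Hence
$\sin(\theta_*-\vartheta(s))\le\mu/s$ and $\theta_*-\vartheta(s)\le\pi\mu/(2s)$. Now
(ii) follows from $\alpha'\le2/\pi$.

If $s_*\le r\le|z_s|$, the segment $[z_*,z_s]\subset K$ contains a point of modulus
$r$ and argument at least $\arg z_s$. So $\theta(r)\ge\vartheta(r)\ge\theta(s)$, which
proves (iv). If $|z_s|\le r\le s$, then $\Lambda(r)=\Lambda(s)$ and again
$\theta(r)\ge\theta(s)$. This proves the monotonicity in (iii). The endpoint values
follow from (i) and $\Lambda(\Lambda)=\Lambda$.
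\end{IEEEproof}

\section{Proof of Theorem~\ref{thm_main}(a)}\label{app_up}
We construct a positive measure $\nu$ of reciprocal step sizes and then round it to
finitely many points. We prescribe the argument of the Cauchy transform of $\nu$, as
in the exponential representation of Stieltjes functions~\cite{SSV}. Positivity of
$\nu$ is then automatic.

Since $N(K)$ is invariant under dilations, we may assume $\mu=\cos\theta_*$. Then
$\mu\le1\le s_*\le\Lambda$.

\subsection{A monotone profile}
Let $\bar\theta(s)$ equal $\theta_*$ on $(0,s_*]$, $\theta(s)$ on $[s_*,\Lambda]$, and
$0$ on $[\Lambda,\infty)$. By Lem.~\ref{lem_geo}, $\bar\theta$ is nonincreasing and
$|\arg z|\le\bar\theta(|z|)$ on $K$. The function $\cos\bar\theta(s)/s$ is also
nonincreasing, because it equals $1/\Lambda(s)$ on $[s_*,\Lambda]$. For $u\in\R$, put
\[
\eta_0(u):=\begin{cases}1-\alpha(\bar\theta(e^u))&(e^u\le2\Lambda),\\
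1&(e^u>2\Lambda).\end{cases}
\]
This function is nondecreasing, and $\eta_0(u)\le1/2$ for $e^u\le2\Lambda$.
By~\eqref{eq_alpha}, the ratio $\eta_0(u)/\cos\bar\theta(e^u)$ lies in $[1/\pi,1]$.
Therefore
\begin{equation}\label{eq_gr}
\eta_0(u+v)\le\pi e^v\eta_0(u)\qquad(v\ge0).
\end{equation}
Parts (i) and (ii) of Lem.~\ref{lem_geo} give
$\int_\mu^\Lambda\alpha(\bar\theta)\,ds/s\le\log N(K)+1$. Also
$\int_\mu^1\alpha(\bar\theta)\,ds/s\ge(1-\mu)\log(1/\mu)\ge\log(1/\mu)-1/e$
by~\eqref{eq_alpha}. Hence
\begin{equation}\label{eq_int0}
\int_0^\infty(1-\eta_0)\,du=\int_1^{2\Lambda}\alpha(\bar\theta(s))\frac{ds}s
\le\log(\mu N(K))+2 .
\end{equation}

Define $a(u):=\inf_{v\ge0}e^v\eta_0(u-v)$. Then $a$ is nondecreasing and $e^{-u}a(u)$
is nonincreasing. So $a$ is locally Lipschitz with $0\le a'\le a$ almost everywhere.
Moreover,
\[
\eta_0(u-2)\le a(u)\le\eta_0(u).
\]
For the left inequality, use monotonicity when $v\le2$, and use~\eqref{eq_gr} with
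$\pi<e^2$ when $v>2$. Next, put
\[
E(u):=\int_0^\infty e^{-2v}a'(u+v)\,dv,\qquad \chi(u):=\min\{1,e^{-u/8}\},\qquad
w:=\max\{E/a,\chi\}.
\]
Since $a'(u+v)\le e^va(u)$, we have $E\le a$. Hence $0<w\le1$, and $w=1$ on
$(-\infty,0]$. We also have $\int_\R E\le1/2$ and $E(u-v)\ge e^{-2v}E(u)$ for $v\ge0$.
Finally, define $\eta$ almost everywhere by
\begin{equation}\label{eq_eta}
\eta(u+5):=\big(a(u)-a'(u)\big)\big(1-w(u)\big).
\end{equation}
Then $0\le\eta\le\eta_0$, and $\eta=0$ on $(-\infty,5]$. Using $aw\le E+\chi$, we get
\[
\int_0^\infty(1-\eta)\le5+\int_0^\infty\big[(1-a)+a'+E+\chi\big]
\le17+\int_0^\infty(1-\eta_0).
\]
By~\eqref{eq_int0},
\begin{equation}\label{eq_mass}
M:=\exp\int_0^\infty(1-\eta)\,du\le C\mu N(K).
\end{equation}

\subsection{An averaging inequality}
The profile $\eta$ differs from $\eta_0$ by a bounded integral on $(0,\infty)$. The
next lemma shows that its harmonic averages nevertheless stay below $\eta_0$. For
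$0<\varphi\le\pi/2$, let
\[
k_\varphi(v):=\frac{\sin\varphi}{2(\pi-\varphi)(\cosh v-\cos\varphi)},
\]
which is an even probability density on $\R$.

\begin{lemma}\label{lem_av}
Let $c_1:=e^{-6}/8$. For all $u\in\R$ and $0<\varphi\le\pi/2$,
\[
\int_\R k_\varphi(v)\,\eta(u+v)\,dv\le\eta_0(u)\big(1-c_1\chi(u)\big).
\]
\end{lemma}
\begin{IEEEproof}
Write $k=k_\varphi$ and $\bar k(v)=\int_v^\infty k$. For $v>0$,
\[
(\pi-\varphi)k(v)=\sum_{j\ge1}e^{-jv}\sin j\varphi,\qquad
(\pi-\varphi)\bar k(v)=\sum_{j\ge1}\frac{e^{-jv}}j\sin j\varphi .
\]
In $\bar k-k$, the term $j=1$ cancels and the term $j=2$ is nonpositive. Therefore
\begin{equation}\label{eq_tail}
\bar k(v)-k(v)\le\frac2\pi\,\frac{e^{-3v}}{1-e^{-v}}\le e^{-3v}\qquad(v\ge5).
\end{equation}
Also $\bar k(1)\le-(2/\pi)\log(1-e^{-1})<3/8$, so $\int_{-1}^1k\ge1/4$.

By~\eqref{eq_eta}, the integral in the lemma equals
$\int_\R k(v+5)\,[(a-a')(1-w)](u+v)\,dv$. For $v<0$ the bracket is at most
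$a(u)-(aw)(u+v)$. This range therefore contributes at most $(1-\bar k(5))a(u)-I$, where
\[
I:=\int_{-6}^{-4}k(v+5)\,(aw)(u+v)\,dv
\ge\frac14\max\big\{e^{-12}E(u),\ e^{-6}a(u)\chi(u)\big\}.
\]
For $v>0$ the bracket is at most $(a-a')(u+v)$. Integration by parts
and~\eqref{eq_tail} bound the contribution of this range by
\[
\bar k(5)a(u)+\int_0^\infty(\bar k-k)(v+5)\,a'(u+v)\,dv\le\bar k(5)a(u)+e^{-15}E(u).
\]
Since $e^{-3}<1/8$, we have $e^{-15}E(u)\le I/2$. The total is thus at most
$a(u)-I/2\le a(u)(1-c_1\chi(u))$, and $a\le\eta_0$.
\end{IEEEproof}

\subsection{The measure and its potential}
For $z\in\CC\setminus[1,\infty)$, define
\[
F(z):=\exp\int_1^\infty\Big(\frac1{t-z}-\frac1t\Big)\eta(\log t)\,dt .
\]
This function is holomorphic and is positive on $(-\infty,1)$. Because $0\le\eta\le1$,
it satisfies $0\le\arg F\le\pi$ in the upper half-plane. By the representation theorem
for Stieltjes functions~\cite[Ch.~7]{SSV}, any function with these properties has the
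form $F_\infty+\int d\nu(t)/(t-z)$, with $F_\infty\ge0$ and a positive measure $\nu$
on $[1,\infty)$. For $s>0$,
\[
(1+s)F(-s)=\exp\int_1^\infty\Big(\frac1t-\frac1{t+s}\Big)(1-\eta(\log t))\,dt,
\]
and this tends to $M$ as $s\to\infty$. Hence $F_\infty=0$, and $\nu$ has total mass
$M$. Put
\[
U(z):=-\int\log|1-z/t|\,d\nu(t)=\re\int_0^zF(\zeta)\,d\zeta .
\]
We bound $U$ from below on
\[
S:=\big\{se^{i\varphi}:0<s\le2\Lambda,\ \
0<\varphi\le\max\{\bar\theta(s),\,c_1\chi(\log s)/4\}\big\}.
\]
Since $\bar\theta$ and $\chi$ are nonincreasing, $z\in S$ implies $(0,z]\subset S$.

Let $z=se^{i\varphi}\in S$ and $u=\log s$. The substitution $t=se^v$ gives
$\arg F(z)=(\pi-\varphi)\int k_\varphi(v)\eta(u+v)\,dv$. Since
$\pi/2-\varphi=(\pi-\varphi)(1-\alpha(\varphi))$, Lem.~\ref{lem_av} yields
\[
\frac\pi2-\varphi-\arg F(z)\ge(\pi-\varphi)
\big[1-\alpha(\varphi)-\eta_0(u)(1-c_1\chi(u))\big].
\]
The bracket is at least $c_1\chi(u)\cos\varphi/4$. If $\varphi\le\bar\theta(s)$, this
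follows from $\eta_0(u)\le1-\alpha(\varphi)$ and~\eqref{eq_alpha}. If
$\varphi\le c_1\chi(u)/4$, it follows from $\eta_0(u)\le1/2$ and
$1-\alpha(\varphi)\ge1/2-\varphi$. As $\arg F\ge0$ and $\chi(u)\ge(1+s)^{-1/8}$, we obtain
\begin{equation}\label{eq_cos}
\cos(\varphi+\arg F(z))\ge c\,(1+s)^{-1/8}\cos\varphi .
\end{equation}

For $t>0$, the argument of $1/(t-z)$ lies in $[0,\pi-\varphi]$. Projecting onto the
bisector of this angle gives $|F(z)|\ge\sin(\varphi/2)F(-s)$. Since
$\eta(\log t)\le1/2$ for $t\le2\Lambda$ and $\eta\le1$ elsewhere,
\begin{equation}\label{eq_mod}
|F(z)|\ge\sin(\varphi/2)\,(1+s)^{-1/2}\Big(1+\frac s{2\Lambda}\Big)^{-1/2}
\ge c\,(1+s)^{-1/2}\sin\varphi .
\end{equation}
Integrating $\re(e^{i\varphi}F)$ along $(0,z]$ and using~\eqref{eq_cos}
and~\eqref{eq_mod}, we find
\begin{equation}\label{eq_U}
U(z)\ge c\,(1+s)^{-5/8}\,(\re z)\sin\varphi\qquad(z=se^{i\varphi}\in S).
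\end{equation}

\subsection{Rounding to finitely many steps}
Let $C_1$ be an absolute constant to be chosen, and put $h(t):=(C_1/\mu)\,\nu([0,t])$.
The function $\lfloor h\rfloor$ is bounded, nondecreasing and right-continuous. It is
therefore the counting function of finitely many points $t_0,\dots,t_{T-1}\ge1$,
taken with multiplicity. By~\eqref{eq_mass}, $T\le C_1M/\mu\le CN(K)$. Set
$\gamma_j:=1/t_j$.

Let $z$ have argument $\varphi\in(0,\pi/2)$. The function $g(t)=\log|1-z/t|$ on
$(0,\infty)$ decreases to its minimum $\log\sin\varphi$ and then increases to $0$.
Integration by parts gives
\[
\sum_jg(t_j)-\int g\,dh=\int_0^\infty(h-\lfloor h\rfloor)\,g'\,dt
\le\int_0^\infty\max\{g',0\}\,dt=-\log\sin\varphi ,
\]
that is,
\begin{equation}\label{eq_round}
|\beta_T(z)|\le\frac{\exp(-C_1U(z)/\mu)}{\sin\varphi}.
\end{equation}

Now let $\lambda\in K$. By symmetry we may assume $\im\lambda\ge0$. Put $x=\re\lambda$ and
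\[
\varphi:=\max\Big\{\arg\lambda,\ \frac{c_1}4(1+2x)^{-1/8}\Big\},\qquad
z:=x(1+i\tan\varphi),\qquad s:=|z| .
\]
The zeros of $\beta_T$ are real, $\re z=\re\lambda$ and $\im z\ge\im\lambda$. Hence
$|\beta_T(\lambda)|\le|\beta_T(z)|$. If $\varphi=\arg\lambda$, then $z=\lambda\in S$ and
$\cos\varphi\ge\cos\theta_*=\mu$. Otherwise $\cos\varphi\ge1/2$, so
$s\le2x\le2\Lambda$ and $\varphi\le c_1\chi(\log s)/4$, and again $z\in S$. In both cases
\[
\sin\varphi\ge c\,(1+s)^{-1/8},\qquad
\frac{1+s}x=\frac1x+\frac1{\cos\varphi}\le\frac3\mu .
\]
So~\eqref{eq_U} gives $U(z)\ge c\mu(1+s)^{1/4}$, and~\eqref{eq_round} gives
\[
|\beta_T(\lambda)|\le C(1+s)^{1/8}\exp\big(-c\,C_1(1+s)^{1/4}\big),
\]
where $c$ and $C$ do not depend on $C_1$. For a large enough absolute $C_1$, the right
side is at most $1/2$ for all $s\ge0$. Thus $\|\beta_T\|_K\le1/2$. The statements on
matrices follow from the spectral mapping theorem and from~\eqref{eq_cp} applied to
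$\beta_T^k$. \hfill\IEEEQEDclosed

\section{Proofs of Theorem~\ref{thm_main}(b) and Theorem~\ref{thm_price}}\label{app_low}
Both proofs use the following estimate. It is an instance of Carleman's classical
method for harmonic measure (see~\cite{GM}), and we include the argument.

\begin{lemma}\label{lem_car}
Let $r\ge\sqrt2\mu$ and let $\psi:[\mu,r]\to[0,\pi/2]$ be measurable. Let $p$ be a complex
polynomial with $\deg p\le T$ and $p(0)=1$. If $0<\varrho<1$ and
$|p(se^{\pm i\psi(s)})|\le\varrho$ for all $s\in[\mu,r]$, then
\[
\log\frac1\varrho\le CT\exp\Big(-\int_\mu^r\alpha(\psi(s))\frac{ds}s\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $g:=\max\{\log(|p|/\varrho),0\}$. This function is locally Lipschitz and is harmonic
where it is positive. Its square is locally $C^{1,1}$, with Laplacian $2|\nabla g|^2$.
In the coordinates $z=e^{u+i\varphi}$, put
\[
I(u):=\int_0^{2\pi}g^2\,d\varphi,\qquad J(u):=\iint_{|z|<e^u}|\nabla g|^2 .
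\]
Green's formula gives $I'=2J$. In particular $I\ge2\pi g(0)^2$, and
$J=\int gg_u\,d\varphi$ almost everywhere.

For $e^u\in[\mu,r]$, the zeros of $g$ at $\varphi=\pm\psi(e^u)$ cut the circle into arcs
of angle at most $\pi/\alpha$, where $\alpha=\alpha(\psi(e^u))$. By Wirtinger's
inequality, for almost every such $u$,
\[
J'=\int(g_u^2+g_\varphi^2)\,d\varphi\ge\int(g_u^2+\alpha^2g^2)\,d\varphi
\ge\max\{I/4,\ 2\alpha J\}.
\]
Use the first bound for $e^u\le\sqrt2\mu$ and the second afterwards. Since
$\alpha\le1$, we obtain
\[
I(\log2r)\ge(2\log2)\,J(\log r)
\ge c\,g(0)^2\exp\Big(2\int_\mu^r\alpha(\psi(s))\frac{ds}s\Big).
\]

It remains to show that $g\le CT$ on $|z|=2r$. Write $p(z)=\prod_j(1-z/z_j)$ and put
$q(s):=\prod_j(1-s/|z_j|)$. Then $|q(s)|\le|p(se^{i\psi(s)})|\le\varrho$ on
$[r/\sqrt2,r]$. Chebyshev's bound on the growth of a polynomial outside an interval
gives $q(-2r)\le\varrho\,C^T$. Finally, $|p(z)|\le q(-2r)$ for $|z|=2r$.
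\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm_main}(b)]
By Lems.~\ref{lem_sh} and~\ref{lem_car} with $\psi=\theta$ and $r=\Lambda$, every
finite sequence of real steps satisfies
\begin{equation}\label{eq_low}
\|\beta_t\|_K\ge e^{-t\delta},\qquad \delta:=C/N(K).
\end{equation}
(The case $\|\beta_t\|_K\ge1$ is trivial.) We now produce one instance that works for
all sequences.

Fix real numbers $\gamma_1,\dots,\gamma_l$ and $b>0$, and put
$f_j(\lambda):=\max\{\log|1-\gamma_j\lambda|,-b\}$. Applying~\eqref{eq_low} with
repeated steps gives $\max_K\sum_jw_jf_j\ge-\delta$ for all rational probability
vectors $(w_j)$. By continuity, the same holds for all probability vectors. The
minimax theorem, applied to the convex hull of $(f_1,\dots,f_l)(K)\subset\R^l$, yields a
probability measure $\sigma$ on $K$ with $\int f_j\,d\sigma\ge-\delta$ for every $j$.

The sets of such measures, indexed by $\{\gamma_1,\dots,\gamma_l\}$ and $b$, are weakly
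compact and have the finite intersection property. Take $\sigma$ in their
intersection and let $b\to\infty$. Then
\[
\int\log|1-\gamma\lambda|\,d\sigma(\lambda)\ge-\delta\qquad\text{for every }\gamma\in\R .
\]
By Jensen's inequality, $\int|\beta_t|^2d\sigma\ge e^{-2t\delta}$ for all $t$ and all
real steps.

By Carath\'eodory's theorem, there are finitely many points
$\lambda_j=a_j+ib_j\in K$ and probability weights $w_j$ that reproduce all moments of
$\sigma$ in $(\re\lambda,\im\lambda)$ up to degree $2T$. Set
\[
\bm A:=\bigoplus_j\begin{pmatrix}a_j&-b_j\\ b_j&a_j\end{pmatrix},\qquad
\bm x^{(0)}:=\bigoplus_j\begin{pmatrix}\sqrt{w_j}\\0\end{pmatrix}.
\]
This matrix is normal with eigenvalues in $K$, so $W(\bm A)\subset K$. For $t\le T$ we
have $\|\bm x^{(t)}\|_2^2=\sum_jw_j|\beta_t(\lambda_j)|^2=\int|\beta_t|^2d\sigma$, which
lies between $e^{-2t\delta}$ and $\|\beta_t\|_K^2$.
\end{IEEEproof}

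\begin{IEEEproof}[Proof of Thm.~\ref{thm_price}]
Split the integral in~\eqref{eq_N} at $s_*$ and $s_*/\cos\theta_*$. Use
Lem.~\ref{lem_geo}(i) and (ii) on the first part, $\alpha\le1$ on the second, and
Lem.~\ref{lem_geo}(iv) on the third. This gives
\[
\log N(K)\le1+\log\frac1{\cos\theta_*}+\int_\mu^L\alpha(\vartheta(s))\frac{ds}s .
\]
We may assume $\|p\|_K<1$. We have $L^2\ge\mu\Lambda\ge2\mu^2$ and
$se^{\pm i\vartheta(s)}\in K$. So Lem.~\ref{lem_car} applies with $\psi=\vartheta$ and
$r=L$, and the theorem follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm_lens}}\label{app_lens}
The case $\theta=0$ is the classical one recalled in~\eqref{eq_ch}. Let
$0<\theta<\pi/2$, and put $b:=\sin\pi\alpha\in(0,1)$. We use the variable
$x=(\lambda_+-\lambda)/\lambda_-$. The lens becomes
$D=\{\tanh\zeta:|\im\zeta|\le\theta/2\}\cup\{\pm1\}$, and $\lambda=0$ becomes
$x_0=(\kappa+1)/(\kappa-1)$. The function $\tau$ decreases from $1$ to $-1$ and satisfies
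$\tau(\pi-\varphi)=-\tau(\varphi)$. Hence
\[
\beta_T(\lambda)=\prod_t\frac{x-\tau(\varphi_t)}{x_0-\tau(\varphi_t)} .
\]

\subsection{The conformal map and the lower bound}
For $x\notin[-1,1]$, put $v=((x+1)/(x-1))^\alpha$ and $\Phi(x):=(v+1)/(v-1)$. The exterior
of $D$ is given by $|\arg((x+1)/(x-1))|<\pi-\theta$. So $\Phi$ maps it conformally onto
$|\Phi|>1$, with $\Phi(\infty)=\infty$ and $\Phi(x_0)=1/R_\theta$. The maximum principle
for $p/\Phi^T$ gives $\|p\|_{D_\theta}\ge R_\theta^T$. This is the Bernstein--Walsh inequality.

In the upper half-plane, $0<\arg\Phi<\pi$. The boundary value of $\arg\Phi$ is $0$ on
$(1,\infty)$ and $\pi$ on $(-\infty,-1)$. At $x=\tanh r$ with $r\in\R$, the boundary value
of $v$ is $e^{2\alpha r-i\pi\alpha}$, and
\[
\Phi=\frac{\sinh2\alpha r+ib}{\cosh2\alpha r-\cos\pi\alpha}.
\]
Hence $\arg\Phi=\varphi$ at $x=\tau(\varphi)$. The bounded harmonic function
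$\pi^{-1}\int_0^\pi\arg(x-\tau(\varphi))\,d\varphi$ has the same boundary values, so it
equals $\arg\Phi$. Passing to harmonic conjugates, and using symmetry and continuity, we get
\[
\frac1\pi\int_0^\pi\log|x-\tau(\varphi)|\,d\varphi=\log|\Phi(x)|+\text{const}
\qquad(x\notin[-1,1]).
\]
Define the error of the midpoint rule by
\[
\mathcal E(x):=\sum_t\log|x-\tau(\varphi_t)|-\frac T\pi\int_0^\pi\log|x-\tau(\varphi)|\,d\varphi .
\]
On $\partial D\setminus\{\pm1\}$ we have $|\Phi|=1$, and therefore
$|\beta_T|=R_\theta^T\,e^{\mathcal E(x)-\mathcal E(x_0)}$. These boundary points are
non-real and lie in the open unit disc. By the maximum principle, it suffices to prove
\begin{equation}\label{eq_goal}
\mathcal E(x_0)\ge0,\qquad \mathcal E(x)\le\log2\quad(|x|<1,\ x\notin\R).
\end{equation}

\subsection{The midpoint functional}
For a function $g(Y)$ on $[0,\infty)$, write
\[
\Delta[g]:=\sum_tg(\cot^2\varphi_t)-\frac T\pi\int_0^\pi g(\cot^2\varphi)\,d\varphi .
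\]
This functional vanishes on constants. For $s\in\CC\setminus(-\infty,0]$, let
$q=(\sqrt s-1)/(\sqrt s+1)$, so that $|q|<1$. Then
\[
|\cot^2\varphi+s|=|1+\sqrt s|^2\,
\frac{|1-qe^{2i\varphi}|\,|1-qe^{-2i\varphi}|}{|1-e^{2i\varphi}|^2}.
\]
For $|\zeta|\le1$ we have $\prod_t(1-\zeta e^{\pm2i\varphi_t})=1+\zeta^T$ and
$\int_0^\pi\log|1-\zeta e^{\pm2i\varphi}|\,d\varphi=0$. It follows that
\begin{equation}\label{eq_d}
d(s):=\Delta[\log|Y+s|]=2\log\frac{|1+q^T|}2\le0 .
\end{equation}
On $[1,\infty)$, the function $d$ increases from $-2\log2$ to $0$, and
$d'(s)=\Delta[1/(Y+s)]$.

Let $\ell$ be holomorphic on $\CC\setminus(-\infty,-1]$ and real on $(-1,\infty)$. Suppose
that $\im\ell$ is bounded in the upper half-plane and extends continuously to $\R$, with
value $-\pi\xi(s)$ at $-s$. The Poisson formula gives
\[
\ell(Y)=\ell(0)+\int_1^\infty\Big(\frac1{Y+s}-\frac1s\Big)\xi(s)\,ds .
\]
For $Y\ge0$ the absolute value of the integrand has integral at most
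$\|\xi\|_\infty\log(1+Y)$, and $\log(1+\cot^2\varphi)$ is integrable. By Fubini's theorem,
\begin{equation}\label{eq_rep}
\Delta[\ell]=\int_1^\infty\xi(s)\,d'(s)\,ds,\qquad\text{where}\quad
d'\ge0,\quad\int_1^\infty d'(s)\,ds=2\log2 .
\end{equation}

\subsection{Proof of~\eqref{eq_goal}}
The odd function $y\mapsto\tanh(\arsinh(by)/(2\alpha))$ maps the plane slit along
$\pm i[1/b,\infty)$ conformally onto $\{\tanh\zeta:|\im\zeta|<(\pi-\theta)/2\}$. This
domain contains the open unit disc. Consequently,
\[
G(Y):=\tanh^2\frac{\arsinh(b\sqrt Y)}{2\alpha}
\]
is holomorphic and injective on $\Omega:=\CC\setminus(-\infty,-b^{-2}]$, and $G(\Omega)$
contains the open unit disc. It is real and less than $1$ on $(-b^{-2},\infty)$, and
$G'(0)>0$. Hence it maps the upper half-plane into itself. It extends continuously to
the closed upper half-plane, tends to $1$ at infinity, and satisfies
\[
G(-s+i0)=\tanh^2\Big(\frac{\cosh^{-1}(b\sqrt s)}{2\alpha}+i\,\frac{\pi-\theta}2\Big)
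\qquad(s\ge b^{-2}).
\]
Since $\pi/4<(\pi-\theta)/2<\pi/2$, these values have modulus greater than $1$, and they are
non-real for $s>b^{-2}$. Because $G(\cot^2\varphi)=\tau(\varphi)^2$, the symmetry
$\varphi\mapsto\pi-\varphi$ gives
\[
2\mathcal E(x)=\Delta[\log|x^2-G|].
\]

For $x=x_0>1$, take $\ell=\log(x_0^2-G)$. Its imaginary part lies in $(-\pi,0)$ in the upper
half-plane, so $\xi\ge0$. By~\eqref{eq_rep}, $\mathcal E(x_0)\ge0$.

Now let $|x|<1$ and $x\notin\R$, and put $Z=x^2$. Then $Z\notin[0,\infty)$, so $Z=G(Y_0)$ for
some $Y_0\in\Omega\setminus[0,\infty)$. The function
\[
H(Y):=\frac{(G(Y)-Z)(G(Y)-\bar Z)}{(Y-Y_0)(Y-\bar Y_0)}
\]
is holomorphic and zero-free on $\Omega$, and it is positive on $(-b^{-2},\infty)$. Let
$\ell=\log H$ be the branch that is real there. On the closed upper half-plane, $H$ is
continuous and zero-free, and $Y^2H(Y)\to|1-Z|^2>0$ at infinity. So $\im\ell$ is continuous
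and bounded there.

We claim that $H(-s+i0)$ is not a positive number for any $s>b^{-2}$. The denominator is
positive, and the numerator equals $(G-\re Z)^2+(\im Z)^2$. For non-real $G$, this number is
positive only if $\re G=\re Z$ and $|\im G|<|\im Z|$. That is impossible, because
$|G|>1>|Z|$.

Thus $\im\ell$, which vanishes at $-b^{-2}$, never reaches $\pm2\pi$ along the slit. Hence
$\xi\le2$, and~\eqref{eq_rep} gives $\Delta[\ell]\le4\log2$. With~\eqref{eq_d},
\[
4\mathcal E(x)=\Delta[\log|G-Z|^2]=\Delta[\ell]+2d(-Y_0)\le4\log2 .
\]
This proves~\eqref{eq_goal} and the theorem. \hfill\IEEEQEDclosed

\end{document}
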